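\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\Reals{\mathbb{R}}
\def\cB{\mathcal{B}}
\def\E{\mathbb{E}}

\title{Avoiding Taylor Expansions in Basis Sketching Error Bounds via Rolle's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem underlying Menickelly's basis sketching method: a smooth model that interpolates a function at $p+1$ well-poised points is fully linear on their affine hull.
Rolle's theorem supplies a zero of a directional derivative of the error on each of $p$ segments, and a single estimate then bounds both the gradient error and the function error on the whole region.
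The proof has no integrals, Taylor remainders or auxiliary lemmas, and it gives smaller constants than the original under weaker smoothness assumptions.
We also correct some slips in the printed statement, and we show that the corrected statement suffices to bound the bias of the method's gradient estimator.
\end{abstract}

\section{Introduction}
Model-based methods for derivative-free optimization (DFO) minimize a function $f:\Reals^n\to\Reals$ by repeatedly minimizing a model $m$ that is fitted to values of $f$; see the textbook \cite{CSV}.
Their analysis asks that $m$ be \emph{fully linear}, meaning that its values and gradients on a ball of radius $\Delta$ have errors $\mathcal{O}(\Delta^2)$ and $\mathcal{O}(\Delta)$, respectively.
Certifying this property ordinarily takes $n+1$ affinely independent interpolation points.

The basis sketching method of Menickelly \cite{M} makes do with $p+1$ points, where $p\leq n$, whose displacements span the row space of a matrix $S\in\Reals^{p\times n}$.
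The result that justifies this is \cite[Theorem~1]{M}, which establishes full linearity within the subspace, with explicit constants.
We regard it as the main theorem of \cite{M}, and our purpose is to simplify its proof.

\subsection{Related Work}
The theorem extends a full-space bound of Wild, Regis and Shoemaker \cite{ORBIT}.
Its proof in \cite[Appendix~A]{M} writes $p+1$ Taylor identities, subtracts one from the rest, and estimates four integral remainders to control the gradient. It then estimates two more to control the function value.
Full-space bounds for polynomial models appear in \cite[Theorems~2.11 and~5.4]{CSV}, and Schwertner and Sobral \cite{SS} collect their constants.
Cartis and Roberts \cite{CR} use a related notion of full linearity in a subspace.

The shortest proofs of full linearity that we know start from the quadratic bound on the Taylor remainder at the center of the ball.
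Marchetti and Bonvin \cite[Theorem~2 and Corollary~1]{MB} bound the gradient error of a linear model at the center and then carry the bound to other points.
Chaudhry and Scheinberg \cite[Theorem~4.3 and Lemma~2.11]{CS}, and the same authors with Sun \cite[Theorem~3.3 and Lemma~2.9]{CSS}, also bound the gradient error at the center, and they use a separate lemma for function values.
Chen, Hare and Roberts \cite[Theorem~17]{CHR} compare a quadratic model with the Taylor polynomial of $f$, and then invoke a lemma that converts this comparison into full linearity.
Like them, we expand a direction in the interpolation displacements and bound the $\ell_1$ norm of the coefficients.

Our other ingredient is also not new.
An interpolation error that vanishes at the vertices of a simplex has a vanishing tangential derivative somewhere on each edge.
This observation is classical in finite element analysis, where we know it from the theory of the maximum angle condition begun by Synge \cite{Synge}; see \cite{Krizek,HKK} for later developments of that theory.
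Our contribution is to show that it can replace all of the Taylor estimates in the proof of full linearity.

\subsection{Motivation}
In the arguments above, most of the effort goes into turning information about values into approximate information about derivatives.
For an interpolation model, exact information is already available: the slopes of $m$ and $f$ along the segment between two interpolation points agree at some point of that segment.
The position of that point is unknown, but a bound that is uniform over a ball only needs it to lie in the ball.

\subsection{Contributions and Organization}
Section~\ref{sec:prelim} fixes the setting and relates it to the wording of \cite{M}.
Section~\ref{sec:main} states the theorem, proves it in full, and compares the proof with the Taylor argument.
Section~\ref{sec:estimators} draws consequences for full gradients and for the estimator used in basis sketching; the proof of the main theorem does not depend on them.
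Appendix~\ref{sec:examples} shows that our corrections to the printed statement are necessary.

\section{Preliminaries on Sketched Interpolation Models}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\cB(x;\Delta)$ for the closed ball with center $x$ and radius $\Delta$.
Throughout, $1\leq p\leq n$ and $S\in\Reals^{p\times n}$ has orthonormal rows, so that $\|S^\top d\|=\|d\|$ for $d\in\Reals^p$.
Model quality is measured as follows.

\begin{definition}\label{def:sfl}
A model $m$ of $f$ is \emph{$(S,\kappa_{ef},\kappa_{eg})$-fully linear} on $\cB(y^0;\Delta)$ if
$$|m(x)-f(x)|\leq\kappa_{ef}\Delta^2
\quad\text{and}\quad
\|S(\nabla m(x)-\nabla f(x))\|\leq\kappa_{eg}\Delta$$
at every point $x=y^0+S^\top d$ with $\|S^\top d\|\leq\Delta$.
\end{definition}

Fix $y^0\in\Reals^n$ and $c,\Delta>0$, and abbreviate $\cB=\cB(y^0;c\Delta)$.
We need one smoothness assumption.

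\begin{assumption}\label{ass:smooth}
The functions $f$ and $m$ are differentiable on $\cB$, and their gradients are Lipschitz continuous on $\cB$ with constants $L_g$ and $L_{mg}$, respectively.
\end{assumption}

The further assumptions of \cite{M}, a Lipschitz constant for $f$ and continuous second derivatives of $m$, will not be used.
In four places, the printed statement of \cite[Theorem~1]{M} must be read in the light of its proof in \cite[Appendix~A]{M}, and we follow that proof each time.
\begin{itemize}
\item The displacements are $S^\top\delta^i$. The printed product $S\delta^i$ is undefined for $p<n$.
\item The poisedness hypothesis bounds $\|\tilde Y^{-1}\|$, which is misprinted as $\|\tilde Y\|^{-1}$.
\item The gradient error is multiplied by $S$. This factor is present in the proof but absent from \cite[Definition~3]{M}. Proposition~\ref{prop:gradients} gives a valid bound without it.
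\item The statement names no ball for its conclusion, and the proof works with radius $c\Delta$. This covers radius $\Delta$ when $c\geq1$, as is the case in the algorithms of \cite{M}.
\end{itemize}

\section{$S$-Full Linearity}\label{sec:main}
We prove the theorem in Section~\ref{sec:rolle} and identify the steps that the proof saves in Section~\ref{sec:compare}.

\subsection{A Proof by Rolle's Theorem}\label{sec:rolle}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:smooth} hold and let $\Lambda>0$.
Let $y^i=y^0+S^\top\delta^i\in\cB$ for $i=1,\dots,p$, and put $\tilde Y=[\delta^1\ \cdots\ \delta^p]\in\Reals^{p\times p}$.
Suppose that
\begin{enumerate}
\item $\tilde Y$ is invertible with $\|\tilde Y^{-1}\|\leq\Lambda/(c\Delta)$, and
\item $m(y^i)=f(y^i)$ for $i=0,1,\dots,p$.
\end{enumerate}
Set $\kappa=2\Lambda\sqrt p\,(L_g+L_{mg})c$. Then
\begin{align}
\|S(\nabla m(x)-\nabla f(x))\|&\leq\kappa\Delta
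&&\text{for all }x\in\cB,\label{eq:grad}\\
|m(y^0+S^\top d)-f(y^0+S^\top d)|&\leq c\kappa\Delta^2
&&\text{whenever }\|S^\top d\|\leq c\Delta.\label{eq:value}
\end{align}
In particular, if $c\geq1$, then $m$ is $(S,c\kappa,\kappa)$-fully linear on $\cB(y^0;\Delta)$.
\end{theorem}

\begin{proof}
Let $e=m-f$.
Since $e(y^0)=e(y^i)=0$, Rolle's theorem gives a point $\xi^i\in\cB$ on the segment from $y^0$ to $y^i$ with $\langle\nabla e(\xi^i),y^i-y^0\rangle=0$.
Given $x\in\cB$ and $d\in\Reals^p$, put $a=\tilde Y^{-1}d$, so that $S^\top d=\sum_i a_i(y^i-y^0)$. Then
\begin{equation}\label{eq:key}
|\langle\nabla e(x),S^\top d\rangle|
=\Big|\sum_{i=1}^p a_i\,\langle\nabla e(x)-\nabla e(\xi^i),\,y^i-y^0\rangle\Big|
\leq 2(L_g+L_{mg})(c\Delta)^2\|a\|_1
\leq\kappa\Delta\|d\|,
\end{equation}
because $\|x-\xi^i\|\leq2c\Delta$, $\|y^i-y^0\|\leq c\Delta$ and $\|a\|_1\leq\sqrt p\,\|\tilde Y^{-1}\|\|d\|$.
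Maximizing over unit vectors $d$ gives \eqref{eq:grad}.
If $\|d\|\leq c\Delta$, then the mean value theorem and $e(y^0)=0$ give $e(y^0+S^\top d)=\langle\nabla e(x),S^\top d\rangle$ for some $x\in\cB$, so \eqref{eq:key} gives \eqref{eq:value} as well.
\end{proof}

The constants of \cite[Theorem~1]{M} are the right-hand sides of
$$c\kappa\leq\frac{4+5\Lambda\sqrt p}{2}(L_g+L_{mg})c^2
\quad\text{and}\quad
\kappa\leq\frac{5\Lambda\sqrt p}{2}(L_g+L_{mg})c,$$
so that theorem follows for every $p$, $\Lambda$ and $c>0$.

The proof gives two further things at no cost.
First, \eqref{eq:grad} holds on the whole $n$-dimensional ball, and not only on its intersection with the affine hull of the points.
Second, Lipschitz continuity serves only to bound $\|\nabla e(x)-\nabla e(\xi^i)\|$.
If $e$ is merely differentiable and the set $\nabla e(\cB)$ has diameter at most $\omega$, then the same lines prove \eqref{eq:grad} and \eqref{eq:value} with right-hand sides $\Lambda\sqrt p\,\omega$ and $\Lambda\sqrt p\,\omega c\Delta$.

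\subsection{Comparison with the Taylor Argument}\label{sec:compare}
The fair benchmark is the argument centered at $y^0$, as in \cite{MB,CS,CSS}, since it is already much shorter than \cite[Appendix~A]{M}.
Put $L=L_g+L_{mg}$ and $r=c\Delta$.
Adapted to the subspace and applied directly to $e=m-f$, that argument reaches \cite[Theorem~1]{M} in five steps.
\begin{enumerate}
\item Prove the remainder bound $|e(y^0+u)-\langle\nabla e(y^0),u\rangle|\leq\frac12L\|u\|^2$ by integrating along a segment.
\item Apply it at each $y^i$ and invert $\tilde Y^\top$ to get $\|S\nabla e(y^0)\|\leq\frac12\Lambda\sqrt p\,Lr$.
\item Move from $y^0$ to a general point to get $\|S\nabla e(x)\|\leq(1+\frac12\Lambda\sqrt p)Lr$.
\item Combine steps 1 and 2 to get $|e(y^0+S^\top d)|\leq\frac12(1+\Lambda\sqrt p)Lr^2$.
\item Show that $\Lambda\geq1$, in order to absorb the additive term of step 3 into the stated $\kappa_{eg}$.
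\end{enumerate}
Our proof has no counterpart to steps 1, 3 and 5.
It retains the linear algebra of step 2, but applies it to the exact equalities from Rolle's theorem, and at every point of the ball at once.
Step 4 then needs no new estimate, because each function error is itself a value of the left-hand side of \eqref{eq:key}.
The longer argument does have one advantage: its constants in steps 3 and 4 are smaller than ours, which are in turn smaller than those of \cite{M}.

\section{Full Gradients and Ameliorated Estimators}\label{sec:estimators}
The proof of the bias bound \cite[Theorem~2]{M} uses a gradient bound without the factor $S$, and it compares $\nabla m$ and $\nabla f$ at different points.
Section~\ref{sec:gradients} addresses both matters, and Section~\ref{sec:bias} recovers the bias bound.

\subsection{Two Further Gradient Bounds}\label{sec:gradients}

\begin{proposition}\label{prop:gradients}
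Under the hypotheses of Theorem~\ref{thm:main}, let $P=I_n-S^\top S$. For all $x,z\in\cB$,
\begin{align}
\|S(\nabla m(z)-\nabla f(x))\|&\leq\kappa\Delta,\label{eq:twopoint}\\
\|\nabla m(x)-\nabla f(x)\|&\leq\tfrac{\sqrt5}{2}\kappa\Delta+\|P(\nabla m(y^0)-\nabla f(y^0))\|.\label{eq:full}
\end{align}
\end{proposition}

\begin{proof}
With $e$ and $\xi^i$ as before, the vector $w=\nabla m(z)-\nabla f(x)$ satisfies
$$\|w-\nabla e(\xi^i)\|\leq L_{mg}\|z-\xi^i\|+L_g\|x-\xi^i\|\leq2(L_g+L_{mg})c\Delta.$$
This is the only property of $\nabla e(x)$ used in \eqref{eq:key}.
Hence \eqref{eq:key} holds with $w$ in its place, which proves \eqref{eq:twopoint}.

For \eqref{eq:full}, consider the orthogonal decomposition
$$\nabla e(x)-P\nabla e(y^0)=S^\top S\nabla e(x)+P(\nabla e(x)-\nabla e(y^0)).$$
The first summand has norm at most $\kappa\Delta$ by \eqref{eq:grad}.
The second has norm at most $(L_g+L_{mg})c\Delta$, and this is at most $\kappa\Delta/2$ because $1=\|\tilde Y^{-1}\delta^1\|\leq\Lambda$.
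The sum therefore has norm at most $\frac{\sqrt5}{2}\kappa\Delta$, and the triangle inequality gives \eqref{eq:full}.
\end{proof}

Since $\sqrt5<5/2$, the gradient inequality printed in \cite[Definition~3]{M} holds with the constant of \cite[Theorem~1]{M} once the last term of \eqref{eq:full} is added.
That term is the error at the center in the directions that were not sampled.
Appendix~\ref{sec:examples} shows that it cannot be dropped.

\subsection{Bias of the Ameliorated Estimator}\label{sec:bias}
Fix an orthonormal basis $q^1,\dots,q^n$ of $\Reals^n$ and a vector $\bar g\in\Reals^n$.
Let $J$ be a random subset of $\{1,\dots,n\}$ with $\pi_j=\mathbb P(j\in J)>0$ for all $j$.
For each nonempty outcome $J$, let $S_J$ be the matrix with rows $(q^j)^\top$, $j\in J$, let $m_J$ be a model of $f$, and put $\hat g_J=\nabla m_J(y^0)$.
The \emph{ameliorated estimator} of \cite{M} is
$$\tilde g=\bar g+\sum_{j\in J}\frac1{\pi_j}\langle q^j,\hat g_J-\bar g\rangle\,q^j.$$
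We bound its bias one coordinate at a time, as in \cite{M}, but use only sketched errors.

\begin{theorem}\label{thm:bias}
The bound $\|\E[\tilde g]-\nabla f(x)\|\leq\sqrt n\,\kappa_{eg}\Delta$ holds
\begin{enumerate}
\item at $x=y^0$, if each $m_J$ is $(S_J,\kappa_{ef},\kappa_{eg})$-fully linear on $\cB(y^0;\Delta)$;
\item at every $x\in\cB$, if each $m_J$ satisfies the hypotheses of Theorem~\ref{thm:main} with $S=S_J$ and $\kappa\leq\kappa_{eg}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $\|S_J(\hat g_J-\nabla f(x))\|\leq\kappa_{eg}\Delta$, by Definition~\ref{def:sfl} and by \eqref{eq:twopoint}, respectively.
Since $\mathbb P(j\in J)=\pi_j$, the terms in $\bar g$ cancel in expectation, leaving
$$\langle q^j,\E[\tilde g]-\nabla f(x)\rangle
=\E\big[\langle q^j,\hat g_J-\nabla f(x)\rangle\ \big|\ j\in J\big].$$
The right-hand side is an average of entries of the vectors $S_J(\hat g_J-\nabla f(x))$, so its absolute value is at most $\kappa_{eg}\Delta$.
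Summing the squares over $j$ completes the proof.
\end{proof}

In \cite[Theorem~2]{M}, the bound is asserted on all of $\cB(y^0;\Delta)$ from $S_J$-full linearity alone.
Some additional hypothesis is needed for that.
If $m_J(x)=f(x)=\frac12\|x\|^2$ for all $J$, then $\kappa_{eg}=0$ is admissible, whereas $\E[\tilde g]-\nabla f(x)=y^0-x$.
The second case of Theorem~\ref{thm:bias} confirms the assertion for the interpolation models and the constant supplied by \cite[Theorem~1]{M} with $c\geq1$.

\section{Conclusion}
We derived the $S$-full linearity of interpolation models from Rolle's theorem, the mean value theorem and the single estimate \eqref{eq:key}.
The argument lowers both constants of \cite[Theorem~1]{M} and does not require second derivatives of the model.
Because it expands about no base point, it also compares $\nabla m$ and $\nabla f$ at different points with the same constant, which is what the bias bound for basis sketching requires.

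\appendix
\section{Necessity of the Corrections in Section~\ref{sec:prelim}}\label{sec:examples}
The first correction is forced by the dimensions of $S$.
For the other three, take $y^0=0$, $\Delta=\Lambda=1$ and $f=0$, and let $\kappa_{ef}$ and $\kappa_{eg}$ be the constants of \cite[Theorem~1]{M}.

\emph{The poisedness hypothesis.}
Let $n=p=2$, $S=I_2$, $c=1$, $y^1=(1,0)$, $y^2=(-1,0)$ and $m(x)=x_2$.
Then $m$ interpolates $f$, and $\|\tilde Y\|^{-1}=1/\sqrt2\leq1$.
As $L_g=L_{mg}=0$, both constants vanish, although $m\neq f$ on the ball.
A bound on $\|\tilde Y\|^{-1}$ is therefore insufficient.

\emph{The factor $S$.}
Let $n=2$, $p=1$, $S=[1\ \ 0]$, $c=1$, $y^1=(1,0)$ and $m(x)=x_2$.
All hypotheses of Theorem~\ref{thm:main} hold and $\kappa_{eg}=0$, but $\|\nabla m-\nabla f\|=1$ everywhere.
Thus the gradient bound fails without $S$, while \eqref{eq:full} holds with equality.

\emph{The radius.}
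Let $n=p=1$, $S=1$, $c=y^1=1/4$ and $m(x)=x(x-1/4)$.
All hypotheses of Theorem~\ref{thm:main} hold with $L_g=0$ and $L_{mg}=2$, so $\kappa_{ef}=9/16$.
However, $m(1)-f(1)=3/4$.
For $c<1$, the conclusion therefore need not extend from radius $c\Delta$ to radius $\Delta$.

\begin{thebibliography}{99}

\bibitem{CR}
C.~Cartis and L.~Roberts.
Scalable subspace methods for derivative-free nonlinear least-squares optimization.
arXiv:2102.12016, 2021.

\bibitem{CS}
A.~Chaudhry and K.~Scheinberg.
On complexity of model-based derivative-free methods.
arXiv:2510.14935, 2025.

\bibitem{CSS}
A.~Chaudhry, K.~Scheinberg, and S.~Sun.
Powell-style model-based derivative-free optimization with complexity guarantees.
arXiv:2609.09441, 2026.

\bibitem{CHR}
Y.~Chen, W.~Hare, and L.~Roberts.
Accuracy and relationships of quadratic models in derivative-free optimization.
arXiv:2605.12819, 2026.

\bibitem{CSV}
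A.~R. Conn, K.~Scheinberg, and L.~N. Vicente.
\emph{Introduction to Derivative-Free Optimization}.
SIAM, 2009.

\bibitem{HKK}
A.~Hannukainen, S.~Korotov, and M.~K\v{r}\'{\i}\v{z}ek.
On Synge-type angle condition for $d$-simplices.
\emph{Applications of Mathematics}, 62(1):1--13, 2017.

\bibitem{Krizek}
M.~K\v{r}\'{\i}\v{z}ek.
On semiregular families of triangulations and linear interpolation.
\emph{Applications of Mathematics}, 36:223--232, 1991.

\bibitem{MB}
A.~G. Marchetti and D.~Bonvin.
Interpolation-based gradient-error bounds for use in derivative-free optimization of noisy functions.
arXiv:2507.19661, 2025.

\bibitem{M}
M.~Menickelly.
Avoiding geometry improvement in derivative-free model-based methods via randomization.
arXiv:2305.17336, 2023.

\bibitem{SS}
A.~E. Schwertner and F.~N.~C. Sobral.
On complexity constants of linear and quadratic models for derivative-free trust-region algorithms.
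arXiv:2205.11358, 2022.

\bibitem{Synge}
J.~L. Synge.
\emph{The Hypercircle in Mathematical Physics}.
Cambridge University Press, 1957.

\bibitem{ORBIT}
S.~M. Wild, R.~G. Regis, and C.~A. Shoemaker.
ORBIT: Optimization by radial basis function interpolation in trust-regions.
\emph{SIAM Journal on Scientific Computing}, 30(6):3197--3219, 2008.

\end{thebibliography}

\end{document}
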